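# When the Prior Determines the Posterior: Label-Free Identifiability of Invertible Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible neural network (INN) for an inverse problem is trained with two losses. The supervised loss uses input–output pairs, and the unsupervised loss makes a latent variable independent of the output. We ask whether the pairs are needed for the tanh residual networks analyzed by Shekhar et al. (2026). Under their realizability assumption, the answer depends on tails.

Call a tail exceptional if it is exponential or at least doubly exponentially light. If the latent coordinates are independent and not exceptional, as in the Gaussian case, the prior alone determines the latent map, at every depth and width and for every output density. It also determines the family of posteriors when the output is scalar or satisfies a tail condition. Without these conditions, both statements fail already for one residual block.

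The main step is a nonlinear analogue of the Darmois–Skitovich theorem that assumes no regularity of the distributions. It implies that nonlinear independent component analysis is identifiable for these networks, with unknown source densities and no auxiliary variables, whenever at most one source is exceptional. We also give a variational objective that uses no labels and recovers the posteriors at a polynomial rate.

## 1 Introduction

INNs solve Bayesian inverse problems by learning a single bijection that represents both the forward model and a posterior sampler (Ardizzone et al., 2019). Let $X\in\mathbb R^d$ have prior $P_X$, let $Y\in\mathbb R^{d_y}$ be the observation, and put $d_z=d-d_y\ge1$. An INN is an invertible map $T=(T_y,T_z)$ of $\mathbb R^d$. It is trained so that $T_y(X)\approx Y$, while $T_z(X)$ follows a chosen latent law $P_Z$ independently of $Y$. Given an observation $y$, one then samples $T^{-1}(y,Z)$ with $Z\sim P_Z$.

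Shekhar et al. (2026) study the objective

$$
\mathbb E\|T_y(X)-Y\|^2+\lambda\,D\big(P_Y\otimes P_Z,\;P_{Y,T_z(X)}\big),
$$

where the divergence $D$ is given in variational form. They assume *realizability*: some $T^*$ in the model class satisfies $T^*_y(X)=Y$ and $T^*(X)\sim P_Y\otimes P_Z$. Their concrete class consists of invertible residual networks with tanh activations. They prove that it consistently estimates the posterior from pairs $(X_i,Y_i)$. They also prove that the same class, used as a normalizing flow, consistently estimates $P_X$ from the $X_i$ alone.

This suggests a question: **does the second task already solve the first?** That is, can two realizable inverse problems have the same prior and different posteriors?

For general invertible maps they can. Rotate each $x\in\mathbb R^2$ by the angle $e^{-\|x\|^2}$. This map is real-analytic and bi-Lipschitz, and it moves points a bounded distance. It preserves $N(0,I_2)$ but bends the level sets of the first coordinate. Moreover, deep residual networks approximate the flow of any compactly supported smooth vector field locally uniformly, by Euler's scheme and universal approximation (Pinkus, 1999). They therefore come arbitrarily close to such ambiguities. We show that, with a Gaussian latent and a scalar output, they never realize one exactly.

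### 1.1 Overview of our contributions

**A rigidity theorem.** Suppose one coordinate of a random vector is independent of the others, both before and after a tanh residual network is applied. Theorem 3.1 shows that the network acts on this coordinate separately, unless both of its tails are exceptional. No densities or moments are assumed.

**Identification without labels.** Theorem 3.2 shows that the prior determines the latent map when no latent coordinate is exceptional. If $d_y=1$, or if $P_Y$ satisfies a tail condition, the prior also determines every posterior. The marginal law $P_Y$ then determines the forward map, so the supervised loss is redundant at the population level.

**Nonlinear independent component analysis (ICA).** Corollary 3.1 gives identifiability with unknown, nonparametric source densities when at most one source is exceptional. For sources with power-law tails, arbitrary invertible linear layers may also be inserted.

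**Finite-sample analysis.** Theorem 3.3 gives a polynomial rate for a variational estimator that sees only samples from the prior.

**Counterexamples.** Theorem 4.1 shows that identification fails for uniform and for exponential latents. It also fails for a Gaussian latent when $d_y\ge2$ and $Y$ is uniform on a cube.

### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 states the positive results, and Section 4 gives the counterexamples. Appendix A recalls standard facts, Appendix B contains the main proofs, and Appendix C proves two technical lemmas.

## 2 Related Works

**Posterior guarantees for INNs.** Ardizzone et al. (2019) showed that zero supervised and unsupervised loss yields the exact posterior. Hagemann and Neumayer (2021) bounded the posterior error by the two losses under bounded support. Shekhar et al. (2026) replaced bounded support by moment conditions and treated empirical risk minimization, using the architecture of Behrmann et al. (2019) as their example. All of these guarantees use pairs. Without pairs, measure-preserving maps are the usual obstruction (Moriakov et al., 2020).

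**Linear identifiability.** By the Darmois–Skitovich theorem (see Kagan et al., 1973), linear ICA is identifiable when at most one source is Gaussian (Comon, 1994). Separating a Gaussian vector from an independent vector of unknown law is the problem of non-Gaussian component analysis (Blanchard et al., 2006). Our question is a nonlinear version of that problem.

**Nonlinear identifiability.** Unrestricted nonlinear ICA is not identifiable, and rotations like the one in Section 1 are a standard counterexample (Hyvärinen and Pajunen, 1999). Positive results use auxiliary variables (Khemakhem et al., 2020), post-nonlinear structure (Taleb and Jutten, 1999), or constraints on the Jacobian (Buchholz et al., 2022; Simon et al., 2026).

Two works are closest to ours. Kivva et al. (2022) identify piecewise affine decoders, up to affine maps, when the latent law is a Gaussian mixture. Manring and Huang (2026) treat real-analytic mixing maps with Laplace-like sources, whose densities have kinks. The first result uses a nonsmooth network and a parametric form for the latent law, and the second uses nonsmooth sources. Our results allow both the network and the sources to be smooth, and they restrict the sources only through their tails.

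**Identifiability of network weights.** Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021) recover the weights of a tanh network from its input–output map. Expanding tanh in exponentials at infinity is a familiar device in this area. In our problem the input–output map itself has to be recovered from a distribution.

## 3 Main Results

### 3.1 Model class and tail conditions

**Definition 3.1.** A *block* is a map of $\mathbb R^d$ of the form

$$
G(x)=x+V\tanh(Wx+b)+b',
$$

of any width, such that $\|AV\|_{op}\|WA^{-1}\|_{op}<1$ for some invertible matrix $A$. We write $\Gamma$ for the group generated by all blocks.

The residual part of a block is a contraction in the norm $\|Ax\|$. Hence every $R\in\Gamma$ is a bi-Lipschitz real-analytic diffeomorphism. It also has *bounded displacement*, meaning $\sup_x\|R(x)-x\|<\infty$, so $\Gamma$ contains no nontrivial linear rotation. The group contains all translations and is invariant under linear conjugation. It contains the networks of Shekhar et al. (2026, Definition 3.1), of all depths and widths, together with their inverses.

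**Definition 3.2.** A real random variable $Z$ has an *exceptional upper tail* if one of the following holds for some $c,C>0$:

- **(E1)** $e^{-Ct}\le \mathbb P(Z>t)\le e^{-ct}$ for all large $t$.
- **(E2)** $\mathbb P(Z>t)\le \exp(-e^{ct})$ for all large $t$.

We call $Z$ *exceptional* if both $Z$ and $-Z$ have exceptional upper tails.

Bounded variables are exceptional, and nondegenerate Gaussian variables are not. Both (E1) and (E2) are preserved when a bounded random variable, possibly dependent on $Z$, is added to $Z$.

### 3.2 Independence determines a coordinate

**Theorem 3.1.** *Let $S\in\Gamma$, and let $U\in\mathbb R^{d-1}$ and $Z\in\mathbb R$ be independent. Suppose the two components of $(U',Z')=S(U,Z)$ are also independent. If $Z$ is not exceptional, then the last coordinate of $S$ satisfies*

$$
S_d(u,z)=S_d(\tilde u,z)\qquad\text{for all } u,\tilde u\in\operatorname{supp}P_U \text{ and all } z\in\mathbb R .
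$$

*In particular, $Z'$ is a function of $Z$.*

The proof is in Appendix B.1.

**Remark 3.1.** The idea is as follows. Localizing $U$ near two different points produces two versions of $Z'$, and we compare their laws in two ways. Since $U$ and $Z$ are independent, the two versions differ near a large value $t$ by a shift of order $e^{-\lambda t}$. Since $U'$ and $Z'$ are independent, their likelihood ratio has an expansion in pure exponentials. For a smooth density $p$, this suggests that $(\log p)'$ must itself behave like a pure exponential, possibly a constant. This excludes both the Gaussian behavior $-t$ and the power-law behavior $-1/t$. The proof works with survival functions, so it needs no density.

### 3.3 Label-free invertible neural networks

Call $T\in\Gamma$ a *factorization* of $P_X$ if $T_y(X),T_{z,1}(X),\dots,T_{z,d_z}(X)$ are mutually independent. This property involves only the prior. Each factorization proposes a posterior through every point $x$, namely

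$$
\Pi_T(x)=\operatorname{Law}\big(T^{-1}(T_y(x),Z)\big),\qquad Z\sim P_{T_z(X)} .
$$

For the true network, $\Pi_{T^*}(x)$ is the posterior $P_{X\mid Y=y}$ at $y=T^*_y(x)$.

**Assumption 3.1.**

- **(LF1): Realizability.** $P_X$ has a Lebesgue density, and there is a factorization $T^*\in\Gamma$ with $T^*_y(X)=Y$. We write $Z=T^*_z(X)$.
- **(LF2): Latent tails.** No coordinate of $Z$ is exceptional.
- **(LF3): Output tails.** Either $d_y=1$, or the following two conditions hold.
  - Outside some ball, $P_Y$ has a density $e^f$, where $f\in C^2$ and $\nabla f,\nabla^2f$ grow at most polynomially.
  - There are no $v\ne0$, $c\in\mathbb R$, $\eta>0$ and nonempty open cone on which

$$
f(y+v)-f(y)=c+O(e^{-\eta\|y\|})\qquad\text{as }\|y\|\to\infty . \tag{1}
$$

**Theorem 3.2.** *Suppose (LF1) and (LF2) hold, and let $T\in\Gamma$ be any factorization of $P_X$.*

*(a) There are increasing diffeomorphisms $\phi_i$ of $\mathbb R$ with $T_{z,i}=\phi_i\circ T^*_{z,i}$. If $T_z(X)\sim P_Z$, then $T_z=T^*_z$.*

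*(b) If (LF3) also holds, then $T_y=\psi\circ T_y^*$ for a diffeomorphism $\psi$ of $\mathbb R^{d_y}$, and $\Pi_T(x)=\Pi_{T^*}(x)$ for every $x$.*

*(c) If (LF3) holds and $T(X)\sim P_Y\otimes P_Z$, then $T=T^*$.*

The proof is in Appendix B.2.

**Remark 3.2.** Part (b) says that the prior determines the level sets of the forward map and the posterior on each of them. Part (c) says that $P_Y$ then determines which observation belongs to which level set. Thus the loss $D(P_Y\otimes P_Z,P_{T(X)})$, which needs no pairs, has $T^*$ as its only zero in $\Gamma$.

**Remark 3.3.** The theorem also shows how strong exact realizability is. Suppose the prior is Gaussian with independent coordinates. Then the identity map satisfies Assumption 3.1, by Proposition 3.1 below. By part (b), every forward map that is realizable with a product latent law is a function of the first $d_y$ coordinates alone, whatever the depth and width.

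The case $d_y=1$ gives a result on nonlinear ICA.

**Corollary 3.1.** *Let $\xi\in\mathbb R^d$ have a density and independent coordinates, and suppose $S(\xi)$ also has independent coordinates.*

*(a) If $S\in\Gamma$ and at most one $\xi_j$ is exceptional, then $S(x)=(\phi_1(x_1),\dots,\phi_d(x_d))$ for increasing diffeomorphisms $\phi_j$.*

*(b) Let $S$ be any composition of elements of $\Gamma$ and invertible linear maps. Suppose that for some $a>0$ we have $\mathbb P(|\xi_j|>t)\ge t^{-a}$ for all $j$ and all large $t$. Then $S$ is a coordinatewise map followed by a permutation.*

The proof is in Appendix B.3. Because displacements are bounded, the tail hypothesis in (a) can equally be checked on the marginals of any observed mixture $R(\xi)$ with $R\in\Gamma$.

#### 3.3.1 Verifiable sufficient conditions for Assumption 3.1

**Proposition 3.1.** *A variable $Z$ is not exceptional if $\mathbb Ee^{c|Z|}=\infty$ for all $c>0$, or if $-\log\mathbb P(Z>t)=t^{p+o(1)}$ for some $p>1$.*

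*If $f$ has the regularity required in (LF3), then (LF3) holds in each of the following cases:*

1. *$\nabla^2f\preceq-cI$ outside a ball, for some $c>0$.*
2. *$\nabla f(y)=-Ay+o(\|y\|)$ for a positive definite matrix $A$.*
3. *$P_Y$ is a standard multivariate Student law.*

*Proof.* Exceptional variables have an exponential moment. A tail $\exp(-t^{p+o(1)})$ with $p>1$ is too light for (E1) and too heavy for (E2).

In case 1, the second difference $f(y+2v)-2f(y+v)+f(y)$ is at most $-c\|v\|^2$ for large $y$, whereas (1) makes it tend to zero along a ray. For the other two cases, choose a ray in the cone that is not orthogonal to $Av$ or to $v$, respectively. Along this ray, $f(y+v)-f(y)$ is unbounded in case 2 and has exact order $1/\|y\|$ in case 3. ∎

Thus Gaussian, Student, Pareto and log-normal latent coordinates satisfy (LF2). Case 2 covers every $Y$ that is the sum of a bounded vector and an independent nondegenerate Gaussian vector.

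#### 3.3.2 INN example

We now turn to the class of Shekhar et al. (2026), with $P_Z=N(0,I_{d_z})$. Fix the depth and the widths. Let $\Theta$ be the set of parameters for which all weight matrices have operator norm at most $s<1$ and all biases have norm at most $B$.

For a critic $g:\mathbb R^d\to\mathbb R^{d_z}$, define

$$
\mathcal A(g,x,T)=\sum_{i=1}^{d_z}\Big(\nabla g_i(x)\cdot DT(x)^{-1}e_{d_y+i}-T_{z,i}(x)\,g_i(x)\Big).
$$

This is Stein's operator in the latent directions, as used in kernel Stein discrepancies (Chwialkowski et al., 2016; Liu et al., 2016).

Let $\mathcal H$ be the Sobolev space $H^m(\mathbb R^d;\mathbb R^{d_z})$ with an integer $m>d/2+1$. We use the fixed critic class $\mathcal G=\{e^{-\|x\|^2}h:\|h\|_{\mathcal H}\le1\}$. Given i.i.d. samples $X_1,\dots,X_n\sim P_X$, set

$$
\widehat L_n(\theta)=\sup_{g\in\mathcal G}\frac1n\sum_{k=1}^n\mathcal A(g,X_k,T_\theta),\qquad
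\hat\theta_n\in\arg\min_{\theta\in\Theta}\widehat L_n(\theta),\qquad \hat T_n=T_{\hat\theta_n}.
$$

**Theorem 3.3.** *Suppose (LF1) holds with $Z\sim N(0,I_{d_z})$ and $T^*=T_{\theta^*}$ for some $\theta^*\in\Theta$. There are $C,\alpha>0$, depending on $P_X$, $\Theta$ and $m$, with the following property. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $x\in\mathbb R^d$,*

$$
\|\hat T_{n,z}(x)-T^*_z(x)\|\le C(1+\|x\|)\Big(\frac{\log(e/\delta)}{n}\Big)^{\alpha}.
$$

*If (LF3) also holds, the same bound applies to*

$$
W_1\Big(\operatorname{Law}\big(\hat T_n^{-1}(\hat T_{n,y}(x),Z)\big),\;P_{X\mid Y=T^*_y(x)}\Big).
$$

The proof is in Appendix B.4.

**Remark 3.4.** For this class, Shekhar et al. (2026, Theorem 3.2) use pairs and obtain an $o(1)$ error for the posterior conditioned on an event $\{Y\in A\}$. Under (LF3), Theorem 3.3 gives a polynomial rate on every individual level set, with no labels and no moment assumption on $Y$.

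The result has three limitations. A level set is specified by one of its points, since its label cannot be learned from $P_X$ alone. The exponent $\alpha$ is not explicit. The constants cannot be uniform over architectures, because of the approximate ambiguities described in Section 1.

## 4 Counterexamples

The next result shows that neither (LF2) nor (LF3) can be dropped.

**Theorem 4.1.** *In each case below there are a prior $P_X$ with a density and two single blocks $T,T'$, with arbitrarily small weights and biases, such that $T(X)$ and $T'(X)$ both have law $P_Y\otimes P_Z$.*

*(a) $d_y=d_z=1$, and $P_Y,P_Z$ are uniform on $[0,1]$.*

*(b) $d_y=2$, $d_z=1$, and the three coordinates are independent standard exponential variables.*

*(c) $d_y\ge2$, $P_Y$ is uniform on $[0,1]^{d_y}$, and $P_Z=N(0,I_{d_z})$.*

*In (a) and (b), $T_z\ne T_z'$ almost everywhere. In (a) and (c), $\Pi_T(x)$ and $\Pi_{T'}(x)$ are mutually singular for $P_X$-almost every $x$.*

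The proof is in Appendix B.5. It combines two classical tools: generating functions of area-preserving maps (Arnold, 1989) and finite differences of ridge functions (Pinkus, 1999).

Cases (a) and (b) show that both alternatives in Definition 3.2 are needed. Case (a) also shows that "at most one" in Corollary 3.1 cannot be relaxed to "at most two". Two uniform sources are the textbook identifiable example in linear ICA, but they are not identifiable here. Case (c) shows that $d_y=1$ is the only output dimension in which Theorem 3.2(b) holds for all output densities.

## 5 Conclusion

For tanh residual networks with a Gaussian latent, exact realizability lets the prior determine the latent map. It also lets the prior determine all posteriors when the output is scalar or satisfies (LF3). The reason is that these networks have pure exponential expansions at infinity, and such expansions can mix independent coordinates only when their tails are exceptional.

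We have not classified the exceptional laws individually. In particular, our results do not decide the case of logistic latents. Explicit exponents in Theorem 3.3 and noisy forward models also remain open.

## Appendix A. Additional Background

"Analytic" means real-analytic. A function on a closed set is called analytic if it extends analytically near each point of the set.

**Fact A.1.** An analytic function on $\mathbb R^k$ that vanishes on a set of positive Lebesgue measure vanishes identically.

**Fact A.2.** Let $I$ be finite, and let $q(t)=(e^{-\lambda_it})_{i\in I}$ with all $\lambda_i>0$. The set $\Lambda$ of nonnegative integer combinations of the $\lambda_i$ has finitely many points in each bounded interval. If $\Psi(u,q)$ is smooth for $q$ near $0$ in $[0,1]^I$, Taylor's theorem gives continuous coefficients $a_\lambda$ such that, for every $L\ge0$ and some $\eta>0$,

$$
\Psi(u,q(t))=\sum_{\lambda\in\Lambda,\ \lambda\le L}a_\lambda(u)e^{-\lambda t}+O(e^{-(L+\eta)t})\qquad(t\to\infty),
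$$

locally uniformly in $u$. If $\Psi$ is analytic, then for each $u$ the full series converges to $\Psi(u,q(t))$ for large $t$.

**Fact A.3.** Let $O\subset\mathbb R^p$ be open and let $K\subset O$ be compact.

(i) Any family of analytic functions on $O$ has a finite subfamily with the same common zeros in $K$. This follows because the ring of functions analytic near a compact cube is Noetherian (Frisch, 1967).

(ii) If $F$ is analytic on $O$ and has a zero, then $\operatorname{dist}(\theta,F^{-1}(0))\le C|F(\theta)|^\alpha$ on $K$ for some $C,\alpha>0$. This is the Łojasiewicz inequality (see Bierstone and Milman, 1988, Section 6).

**Fact A.4.** Consider $n$ i.i.d. vectors of norm at most $M$ in a separable Hilbert space. With probability at least $1-\delta$, their average is within $3M\sqrt{\log(e/\delta)/n}$ of its mean. This follows from a second-moment bound and McDiarmid's inequality.

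## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 3.1

The positive constants $c,C,\eta$, the constants in $O(\cdot)$, and the thresholds implicit in "large" are all deterministic. They may change from line to line.

After conjugating by a reflection, we may assume that the upper tail of $Z$ is not exceptional. In particular, $Z$ is unbounded above. We suppose that the conclusion fails and derive (E1) or (E2), which is a contradiction.

**Step 1: two coupled variables.** Let $K=\operatorname{supp}P_U$. Apply Lemma C.1 with $x=(u,0)$ and $h=ze_d$ for $z>0$. Together with Fact A.2, it gives

$$
S_d(u,z)=z+\sum_{\lambda\in\Lambda}a_\lambda(u)e^{-\lambda z}\qquad\text{for large }z.
$$

If every $a_\lambda$ were constant on $K$, the conclusion would hold for large $z$, and then for all $z$ by analyticity. So there is a least $\lambda\ge0$ for which $a_\lambda$ is not constant on $K$. Choose $u_0,u_1\in K$ with $a_\lambda(u_0)<a_\lambda(u_1)$.

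Choose nonnegative $\varphi_0,\varphi_1\in C_c^\infty(\mathbb R^{d-1})$ with $\varphi_j(u_j)>0$ and $\mathbb E\varphi_j(U)=1$. Take their supports so small that

$$
\max_{\operatorname{supp}\varphi_0}a_\lambda<\min_{\operatorname{supp}\varphi_1}a_\lambda .
$$

Let $U_0,U_1,Z$ be independent, where $U_j$ has law $\varphi_j\,dP_U$. Put

$$
\xi_j=S_d(U_j,Z),\qquad \Delta=a_\lambda(U_1)-a_\lambda(U_0).
$$

Then $|\xi_j-Z|\le C$, and $\Delta\in[c,C]$ is independent of $Z$. The terms with exponent below $\lambda$ cancel in the difference, so for large $Z$,

$$
\xi_1-\xi_0=\Delta e^{-\lambda Z}+O(e^{-(\lambda+\eta)Z}). \tag{2}
$$

If $\lambda>0$, then $a_0$ is constant on $K$, and for large $Z$ we also have

$$
\xi_j=Z+a_0+O(e^{-\eta Z}),\qquad j=0,1. \tag{3}
$$

**Step 2: their likelihood ratio.** By Lemma C.1, for $t>0$ the first $d-1$ coordinates of $S^{-1}(u',t)$ have the form $\Psi(u',q(t))$. Here $\Psi$ is analytic and $\Psi(u',q)-u'$ is bounded. Define

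$$
M_j(q)=\mathbb E\,\varphi_j(\Psi(U',q)).
$$

Only values of $U'$ in a fixed compact set contribute, so $M_j$ is smooth. Using the independence of $U,Z$ and then that of $U',Z'$, we obtain for Borel sets $E\subset(0,\infty)$

$$
\mathbb P(\xi_j\in E)=\mathbb E\big[\varphi_j(U)\mathbf 1_{Z'\in E}\big]=\int_EM_j(q(t))\,P_{Z'}(dt).
$$

We claim that $M_j(0)>0$. Take $z_n\to\infty$ in $\operatorname{supp}P_Z$ and write $S(u_j,z_n)=(u'_n,t_n)$. The points $u_n'$ are bounded and lie in $\operatorname{supp}P_{U'}$. Moreover, $t_n\to\infty$ and $\Psi(u_n',q(t_n))=u_j$. Any limit point $u'$ of $(u'_n)$ therefore lies in $\operatorname{supp}P_{U'}$ and satisfies $\Psi(u',0)=u_j$. Since $\varphi_j(u_j)>0$, the claim follows.

Consequently, on a right half-line the law of $\xi_0$ has density $r(t)=(M_0/M_1)(q(t))$ with respect to the law of $\xi_1$, and $r$ has a positive limit at infinity. Expand $1-r$ up to order $\lambda$ by Fact A.2. This gives $\kappa\in[0,\lambda]$ and $\beta\in\mathbb R$ with

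$$
1-r(t)=\beta e^{-\kappa t}+O(e^{-(\kappa+\eta)t}),\qquad\text{where }\beta\ne0\text{ if }\kappa<\lambda. \tag{4}
$$

**Step 3: comparing the two descriptions.** Let $H(t)=\mathbb P(\xi_1>t)$, which is positive for all $t$. By (2), when $\xi_0$ or $\xi_1$ is large,

$$
ce^{-\lambda\xi_1}\le\xi_1-\xi_0\le Ce^{-\lambda\xi_1}.
$$

Hence there are $c_1,c_2>0$ such that, for large $t$,

$$
\{t<\xi_1\le t+c_1e^{-\lambda t}\}\subset\{\xi_0\le t<\xi_1\}\subset\{t<\xi_1\le t+c_2e^{-\lambda t}\}.
$$

For large $t$ we also have $\{\xi_0>t\}\subset\{\xi_1>t\}$. The middle event thus has probability $\mathbb P(\xi_1>t)-\mathbb P(\xi_0>t)$, and Step 2 yields

$$
H(t)-H(t+c_1e^{-\lambda t})\;\le\;\mathbb E\big[(1-r(\xi_1))\mathbf 1_{\xi_1>t}\big]\;\le\;H(t)-H(t+c_2e^{-\lambda t}). \tag{5}
$$

**Step 4: the case $\kappa<\lambda$.** The middle term of (5) is nonnegative, so $\beta>0$. Thus $1-r(t)\ge\frac\beta2e^{-\kappa t}$ for large $t$.

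Fix a large $\tau$, and put $\epsilon=c_2e^{-\lambda\tau}$ and $H_\tau(t)=H(t)-H(\tau+2)$. For $t\in[\tau,\tau+1]$, the right inequality in (5) gives

$$
H_\tau(t)-H_\tau(t+\epsilon)\ge\tfrac\beta2e^{-\kappa(\tau+2)}H_\tau(t).
$$

Iterating this $\lfloor1/\epsilon\rfloor$ times, starting from $t=\tau$, we get

$$
\mathbb P(\tau+1<\xi_1\le\tau+2)=H_\tau(\tau+1)\le\exp\big(-ce^{(\lambda-\kappa)\tau}\big).
$$

Summing over $\tau,\tau+1,\dots$ shows that $\xi_1$, and therefore $Z$, satisfies (E2).

**Step 5: the case $\kappa=\lambda$, lower bound.** By (4) and the positivity of the limit of $r$, we have $\inf_{t'>t}r(t')\ge\exp(-Ce^{-\lambda t})$ for large $t$. The left inequality in (5) then gives

$$
H(t+c_1e^{-\lambda t})\ge H(t)\exp(-Ce^{-\lambda t}).
$$

Start from a large $t_0$ and set $t_{n+1}=t_n+c_1e^{-\lambda t_n}$. This sequence tends to infinity with bounded steps, and

$$
H(t_{n+1})\ge H(t_n)\,e^{-(C/c_1)(t_{n+1}-t_n)}.
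$$

Since $H$ is monotone, $H(t)\ge e^{-Ct}$ for all large $t$. This gives the lower bound in (E1).

**Step 6: the case $\kappa=\lambda$, upper bound.** Suppose first that $\lambda=0$. If $\beta>0$, the right inequality in (5) gives $H(t+c_2)\le(1-\beta/2)H(t)$. If $\beta\le0$, the left inequality gives $H(t)-H(t+c_1)\le Ce^{-\eta t}$, which we sum over $t,t+c_1,\dots$. In both cases $H$ decays at least exponentially.

Now suppose $\lambda>0$. Fix a nonnegative $\rho\in C_c^\infty(\mathbb R)$ with $\rho\ge1$ on $[0,1]$, and let $\chi(t)=e^{\lambda t}\rho(t-\tau)$. For large $\tau$, Step 2 gives

$$
\mathbb E[\chi(\xi_1)-\chi(\xi_0)]=\mathbb E[(1-r(\xi_1))\chi(\xi_1)]. \tag{6}
$$

Both integrands vanish unless $|Z-\tau|\le C$, and $\chi',\chi''=O(e^{\lambda\tau})$. Put $\zeta=Z+a_0$. The mean value theorem and (2)–(4) give

$$
\begin{aligned}
\chi(\xi_1)-\chi(\xi_0)&=\Delta e^{\lambda a_0}(\rho'+\lambda\rho)(\zeta-\tau)+O(e^{-\eta\tau}),\\
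(1-r(\xi_1))\chi(\xi_1)&=\beta\rho(\zeta-\tau)+O(e^{-\eta\tau}).
\end{aligned}
$$

Let $k(\tau)=\mathbb E\rho(\zeta-\tau)$. This function is smooth and tends to zero. Since $\Delta$ is independent of $\zeta$ and $\mathbb E\Delta>0$, equation (6) becomes

$$
k'(\tau)=\gamma k(\tau)+O(e^{-\eta\tau}),\qquad \gamma=\lambda-\frac{\beta e^{-\lambda a_0}}{\mathbb E\Delta}.
$$

If $\gamma<0$, integrate $(e^{-\gamma\tau}k)'$ from a fixed point up to $\tau$. If $\gamma\ge0$, integrate it from $\tau$ to infinity. In both cases $k(\tau)=O(e^{-c\tau})$.

Finally, $\mathbb P(\tau\le\zeta\le\tau+1)\le k(\tau)$, and summing gives the upper bound in (E1). With Step 5, this proves (E1) whenever $\kappa=\lambda$. ∎

### B.2 Proof of Theorem 3.2

Let $S=T\circ(T^*)^{-1}\in\Gamma$, so that $S(Y,Z)=T(X)$.

**(a)** Apply Theorem 3.1 with $Z_i$ as the last coordinate and all other coordinates as $U$. The support of $P_U$ has positive Lebesgue measure. By Fact A.1, $S_{z,i}(y,z)=\phi_i(z_i)$ on all of $\mathbb R^d$.

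Since $DS$ is invertible, $\phi_i'$ never vanishes. Since $\phi_i$ has bounded displacement, it is an increasing diffeomorphism. If it preserves the law of $Z_i$, it is the identity by Lemma C.2(i).

**(b)** By (a), we can write $S(y,z)=(\psi_z(y),\phi(z))$, where $\phi$ and every $\psi_z$ are diffeomorphisms. The vector $T_y(X)=\psi_Z(Y)$ is independent of $\phi(Z)$, and hence of $Z$. The vector $Y$ is also independent of $Z$. Therefore $\psi_z(Y)$ has the law of $T_y(X)$ for $P_Z$-almost every $z$.

For two such points $z_0$ and $z$, the map $\psi_{z_0}^{-1}\circ\psi_z$ preserves $P_Y$. It equals $R_y(\cdot,z)$ for the element

$$
R(x)=S^{-1}\big(S(x)+(0,\phi(z_0)-\phi(z))\big)
$$

of $\Gamma$. By Lemma C.2(ii), $\psi_z=\psi_{z_0}$. This holds for a set of $z$ of positive Lebesgue measure, and so for all $z$ by Fact A.1.

Thus $S(y,z)=(\psi(y),\phi(z))$, and

$$
T^{-1}(T_y(x),\phi(Z))=(T^*)^{-1}(T_y^*(x),Z).
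$$

Taking laws gives $\Pi_T(x)=\Pi_{T^*}(x)$.

**(c)** By (a), $\phi$ is the identity. The map $\psi=S_y(\cdot,0)$ preserves $P_Y$, so it is the identity by Lemma C.2(ii). ∎

### B.3 Proof of Corollary 3.1

Part (a) is Theorem 3.2 with $X=\xi$, $T^*=\mathrm{id}$ and $d_y=1$. The exceptional coordinate, if there is one, plays the role of $Y$.

For (b), write $S=A\circ R$ with $A$ invertible and $R\in\Gamma$. Then $\xi'=S(\xi)$ differs from $A\xi$ by a bounded vector. We compare tails in the manner of Fernique (1970). Put

$$
N_j(t)=\mathbb P(|\xi_j|>t),\qquad \tilde N_i(t)=\mathbb P(|\xi'_i|>t),\qquad N=\prod_jN_j,\qquad \tilde N=\prod_i\tilde N_i .
$$

Choose $b$ with $\mathbb P(|\xi_k|\le b)\ge1/2$ for all $k$. Let $t\ge1$ and let $C>1$ be a large constant. If $|\xi_j|>Ct$ and $|\xi_k|\le b$ for all $k\ne j$, then $|\xi_i'|>t$ for every $i$ with $A_{ij}\ne0$. The two independence assumptions therefore give

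$$
N_j(Ct)\le2^d\prod_{i:\,A_{ij}\ne0}\tilde N_i(t).
$$

Every row of $A$ has a nonzero entry. Suppose some row has two. Multiplying over $j$ then gives $N(Ct)=o(\tilde N(t))$. The same argument for $A^{-1}$ gives $\tilde N(Ct)=O(N(t))$. Hence $N(C^2t)=o(N(t))$, so $N$ decays faster than every power. This contradicts $N(t)\ge t^{-da}$.

So $A$ is a scaled permutation, and $R(\xi)$ has independent coordinates. No $\xi_j$ is exceptional, by Proposition 3.1, so part (a) applies to $R$. ∎

### B.4 Proof of Theorem 3.3

Let $K$ be the parameter set with the bounds $(1+s)/2$ and $B+1$ in place of $s$ and $B$. It is compact and convex, and it contains $\Theta$ in its interior. It lies in the open set $O$ on which all weight matrices have norm less than one.

On $K$, the maps $T_\theta^{\pm1}$ are uniformly Lipschitz and have uniformly bounded displacement. All derivatives of tanh are bounded. By the chain rule, each $\theta$-derivative of $T_\theta(x)$ and of $DT_\theta(x)^{-1}$ is bounded on $K$ by a polynomial in $\|x\|$, and

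$$
\|T_\theta^{\pm1}(x)-T_{\theta'}^{\pm1}(x)\|\le C(1+\|x\|)\|\theta-\theta'\|. \tag{7}
$$

Write $\ell_g(\theta)=\mathbb E\mathcal A(g,X,T_\theta)$ and $L=\sup_{g\in\mathcal G}\ell_g$.

**Zeros of the population loss.** With $\tilde g=g\circ T^{-1}$, the quantity $\mathcal A(g,x,T)$ is $\operatorname{div}_z\tilde g-z\cdot\tilde g$ evaluated at $T(x)$. Gaussian integration by parts gives $L(\theta^*)=0$.

Conversely, let $\mathcal Z$ be the set of $\theta\in K$ with $\ell_g(\theta)=0$ for all $g\in C_c^\infty$. For $\theta\in\mathcal Z$, take $\tilde g=e^{\|z\|^2/2}h$ with $h\in C_c^\infty$. This shows that the distributional $z$-derivatives of the measure $e^{\|z\|^2/2}P_{T_\theta(X)}$ vanish. That measure is therefore a product with Lebesgue measure in $z$. Hence $T_\theta$ is a factorization with $T_{\theta,z}(X)\sim N(0,I_{d_z})$.

By Theorem 3.2, every $\theta\in\mathcal Z$ satisfies $T_{\theta,z}=T_z^*$. Under (LF3) it also satisfies $\Pi_{T_\theta}=\Pi_{T^*}$.

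**An error bound.** For $g\in C_c^\infty$, the function $\ell_g$ is analytic on $O$. Indeed, $T_\theta(x)$ and $DT_\theta(x)^{-1}$ are jointly analytic in $(\theta,x)$, and the integral runs over a compact set of $x$.

By Fact A.3(i), finitely many functions $\ell_{g_j}$ have $\mathcal Z$ as their common zero set in $K$. Each $g_j$ is a multiple of an element of the symmetric class $\mathcal G$, so $|\ell_{g_j}|\le CL$. Applying Fact A.3(ii) to $\sum_j\ell_{g_j}^2$ on the interior of $K$ gives

$$
\operatorname{dist}(\theta,\mathcal Z)\le CL(\theta)^{2\alpha},\qquad\theta\in\Theta. \tag{8}
$$

**Uniform convergence.** Point evaluations of $h$ and $\nabla h$ are uniformly bounded functionals on $\mathcal H$. Let $\Xi(\theta,x)\in\mathcal H$ represent the functional $h\mapsto\mathcal A(e^{-\|\cdot\|^2}h,x,T_\theta)$.

The Gaussian weight absorbs the polynomial bounds above. Thus $x\mapsto\Xi(\cdot,x)$ is a bounded map into the Hilbert space $H^k(\operatorname{int}K;\mathcal H)$, for every $k$. When $k$ exceeds half the number of parameters, the norm of this space dominates the supremum norm in $\theta$. By Fact A.4, with probability at least $1-\delta$,

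$$
L(\hat\theta_n)\le2\sup_\Theta|\widehat L_n-L|\le C\sqrt{\log(e/\delta)/n}.
$$

**Completing the proof.** By (8), some $\theta'\in\mathcal Z$ lies within $C(\log(e/\delta)/n)^\alpha$ of $\hat\theta_n$. The first claim follows from (7). For the second, couple the samplers of $\hat T_n$ and $T_{\theta'}$ through the same Gaussian $Z$. By (7) and the uniform Lipschitz and displacement bounds, their distance is at most $C(1+\|x\|+\|Z\|)\|\hat\theta_n-\theta'\|$. Taking the expectation over $Z$ finishes the proof. ∎

### B.5 Proof of Theorem 4.1

**A general construction.** Let $v_1,\dots,v_m$ be nonconstant affine functions, and put $v_{m+j}=v_j$. Let $v_0$ be another affine function. With $\omega=\log\cosh$ and $\varepsilon>0$, define

$$
\Phi=\sum_{\sigma\in\{0,1\}^{2m}}(-1)^{|\sigma|}\,\omega\Big(\varepsilon v_0+\varepsilon\sum_{j=1}^{2m}\sigma_jv_j\Big).
$$

Applying the fundamental theorem of calculus $2m$ times gives

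$$
\Phi=\varepsilon^{2m}\prod_{j=1}^mv_j^2\int_{[0,1]^{2m}}\omega^{(2m)}\Big(\varepsilon v_0+\varepsilon\sum_{j=1}^{2m}t_jv_j\Big)\,dt. \tag{9}
$$

So $\Phi$ and $\nabla\Phi$ vanish on each hyperplane $\{v_j=0\}$ with $1\le j\le m$. We use only $m=3,4$, for which $\omega^{(6)}(0)=16$ and $\omega^{(8)}(0)=-272$. Hence $\Phi\not\equiv0$ for small $\varepsilon$.

For two vectors $e,e'$, set

$$
T(x)=x+e\,\partial_{e'}\Phi(x),\qquad T'(x)=x+e'\,\partial_e\Phi(x).
$$

Since $\omega'=\tanh$, for small $\varepsilon$ these are blocks of width $4^m$ with weights and biases $O(\varepsilon)$. Their Jacobian determinants agree:

$$
\det DT=1+\partial_e\partial_{e'}\Phi=\det DT'.
$$

Both maps fix the hyperplanes pointwise. They are homeomorphisms with bounded displacement, so they preserve each open half-space bounded by one of the hyperplanes. Hence they preserve each cell of the arrangement.

Let $p$ be a probability density that takes the same value at any two points of one cell whose difference lies in $\operatorname{span}(e,e')$. Then $p\circ T=p=p\circ T'$ almost everywhere. By the change of variables formula, $p\cdot(1+\partial_e\partial_{e'}\Phi)$ is a probability density, and both $T$ and $T'$ push it forward to $p$. We take it as the prior.

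**The three cases.** Let $p$ be the density of $P_Y\otimes P_Z$, and make the following choices.

| Case | $v_1,\dots,v_m$ | $v_0$ | $e$ | $e'$ |
|---|---|---|---|---|
| (a) | $y,\ 1-y,\ z,\ 1-z$ | $0$ | $e_2$ | $e_1$ |
| (b) | $x_1,\ x_2,\ x_3$ | $0$ | $e_1-e_2$ | $e_1-e_3$ |
| (c) | $y_1,\ 1-y_1,\ y_2,\ 1-y_2$ | $z_1$ | $e_2$ | $e_1$ |

In each case $p$ has the required invariance. Every line in direction $e$ or $e'$ meets one of the hyperplanes, on which $\Phi=0$. Since $\Phi\not\equiv0$, neither $\partial_e\Phi$ nor $\partial_{e'}\Phi$ vanishes identically. By Fact A.1, both are nonzero almost everywhere. This proves that $T_z\ne T'_z$ almost everywhere in (a) and (b), and that $T_y\ne T_y'$ in (a) and (c).

Let $S=T'\circ T^{-1}$. In (a) we have $S_y(y,0)=y$. In (c), formula (9) shows that $S_y(y,z)\to y$ as $z_1\to\infty$. In either case, if $S_y$ did not depend on $z$, we would get $T'_y=T_y$, which is false.

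By Fact A.1, for almost every $y$ the analytic map $S_y(y,\cdot)$ is nonconstant, and so its level sets are null. Hence, for $P_X$-almost every $x$, the law $\Pi_T(x)$ gives mass zero to every level set of $T'_y$. The law $\Pi_{T'}(x)$ is carried by one such level set, so the two laws are mutually singular. ∎

## Appendix C. Details of Technical Lemmas

### C.1 Residual networks at infinity

**Lemma C.1.** *Write $R\in\Gamma$ as a composition of blocks and inverse blocks, and let $w_1,\dots,w_N$ be the rows of all their matrices $W$. Fix $\sigma\in\{-1,0,1\}^N$ and let $I=\{i:\sigma_i\neq0\}$. There is an analytic map $R^\sigma:\mathbb R^d\times[0,1]^I\to\mathbb R^d$, with $R^\sigma(x,q)-x$ bounded, such that*

$$
R(x+h)=h+R^\sigma\Big(x,\big(e^{-2|w_i\cdot h|}\big)_{i\in I}\Big)
$$

*for all $x$ and all $h$ satisfying $\operatorname{sign}(w_i\cdot h)=\sigma_i$ for every $i$.*

*Proof.* For a block $G$, the map $x\mapsto G(x+h)-h$ is the same block with each preactivation $u$ replaced by $u+w_i\cdot h$. Neurons with $\sigma_i=0$ are unchanged. For the others,

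$$
\tanh(u+w_i\cdot h)=\sigma_i\,\frac{1-q_ie^{-2\sigma_iu}}{1+q_ie^{-2\sigma_iu}},\qquad q_i=e^{-2|w_i\cdot h|}.
$$

The right side is analytic in $(u,q_i)\in\mathbb R\times[0,1]$. It is bounded by one and is $1$-Lipschitz in $u$, including at $q_i=0$.

So the modified block is jointly analytic in $(x,q)$, and it is the identity plus a bounded contraction, uniformly in $q$. Its inverse has bounded displacement and is jointly continuous by the contraction principle. It is jointly analytic by the implicit function theorem. Conjugation by a translation commutes with composition and inversion, which proves the lemma. ∎

### C.2 Measure-preserving slices

**Lemma C.2.** *(i) An analytic diffeomorphism of $\mathbb R$ that has bounded displacement and preserves a probability law with a density is the identity.*

*(ii) Suppose $P_Y$ has a density and satisfies (LF3). Let $R\in\Gamma$ and $z\in\mathbb R^{d_z}$. If $\psi=R_y(\cdot,z)$ is a diffeomorphism that preserves $P_Y$, then $\psi$ is the identity.*

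*Proof.* (i) Call the map $\psi$. It is increasing, so the distribution function takes the same value at $\psi^{-1}(t)$, $t$ and $\psi(t)$. If $\psi(t)\ne t$, the first and last of these points lie on opposite sides of $t$, so $t$ is outside the support. Thus $\psi$ fixes the support pointwise, and Fact A.1 applies.

(ii) By (i), we may assume $d_y\ge2$. Suppose that $F(y)=\psi(y)-y$ is not identically zero.

Choose a nonempty open cone $\mathcal C_0$ on which the signs of all $w_i\cdot(y,0)$ are constant. Apply Lemma C.1 with $x=(0,z)$ and $h=(y,0)$. It shows that, on $\mathcal C_0$, the map $F$ is an analytic function of finitely many exponentials $e^{-\ell_i\cdot y}$, where each form $\ell_i$ is positive on $\mathcal C_0$. Grouping the terms of the Taylor series gives

$$
F(y)=\sum_\ell v_\ell\, e^{-\ell\cdot y}
$$

wherever all $\ell_i\cdot y$ are large. Here $\ell$ ranges over the nonnegative integer combinations of the $\ell_i$. Since $F$ is analytic and nonzero, some $v_\ell$ is nonzero.

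Pick $y_0\in\mathcal C_0$ at which these countably many forms take distinct values. These values have no finite accumulation point. Let $\ell$ minimize $\ell\cdot y_0$ subject to $v_\ell\ne0$, and put $v=v_\ell$. Truncate the Taylor series at a high order. On a sufficiently narrow open cone around $y_0$, the finitely many other terms and the remainder are exponentially smaller than the leading term, and so are their derivatives. Thus

$$
F(y)=e^{-\ell\cdot y}\big(v+O(e^{-\eta\|y\|})\big),\qquad
DF(y)=e^{-\ell\cdot y}\big(-v\ell^\top+O(e^{-\eta\|y\|})\big).
$$

Since $\psi$ preserves $P_Y$, for large $y$ we have

$$
f(y+F(y))-f(y)=-\log|\det(I+DF(y))|. \tag{10}
$$

Below, the polynomial factors coming from $\nabla f$ and $\nabla^2f$ are absorbed by decreasing $\eta$.

If $\ell=0$, then (10) gives $f(y+v)-f(y)=O(e^{-\eta\|y\|})$ on the cone. This is (1) with $c=0$.

If $\ell\ne0$, then $\ell\cdot y$ is at least a positive multiple of $\|y\|$ on the cone. Expand both sides of (10) to first order and multiply by $e^{\ell\cdot y}$. This gives

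$$
v\cdot\nabla f(y)=\ell\cdot v+O(e^{-\eta\|y\|}).
$$

Integrating along the segment from $y$ to $y+v$ gives (1), with $c=\ell\cdot v$, on a narrower cone.

Both cases contradict (LF3), so $F\equiv0$. ∎
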